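\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=0.75in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\BG}{\boldsymbol{G}}
\newcommand{\BI}{\boldsymbol{I}}
\newcommand{\BU}{\boldsymbol{U}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}
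\newcommand{\PL}{P\L{}}

\begin{document}

\title{\bf The Dimension-Free Oracle Complexity of Smooth Nonconvex and Polyak--\L{}ojasiewicz Optimization:\\ Leading Constants to Within Five Percent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On $L$-smooth functions with initial gap at most $\Delta$, in unrestricted dimension, the best squared gradient norm that $N$ first-order oracle calls can guarantee has order $L\Delta/N$. Gradient descent with the best constant stepsize has leading constant $1.299\ldots$. We prove that, as $N\to\infty$, the optimal constant lies between $2/3$ and $7/10$. The lower bound holds for all randomized methods. The upper bound comes from gradient descent with stepsize about $1.844/L$, followed by $o(N)$ calls of a local search started at one iterate. That iterate is selected by function values, or at random for a guarantee in expectation. One of the two is necessary: deterministic methods that use only gradients have constant at least $1$, so no fixed-step method is asymptotically minimax optimal. The same constructions apply to $L$-smooth functions satisfying the $\mu$-Polyak--\L{}ojasiewicz inequality with $\kappa=L/\mu\geq62$. There the optimal linear factor of deterministic methods lies between $1-3/(\kappa-32)$ and $1-2.857/(\kappa+48)$. In both problems the leading constants of the two bounds differ by less than five percent. The exact constants remain open.
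\end{abstract}

\section{Introduction}\label{s:intro}

For smooth convex minimization, the performance estimation problem (PEP) of Drori and Teboulle~\cite{DT14} led to an exact complexity theory. A \emph{fixed-step} method, whose iterates are prescribed linear combinations of past gradients, is minimax optimal for the objective gap among deterministic methods~\cite{KF16,D17}. Without convexity, the order of the complexity is known~\cite{CDHS20}, and sharp constants are known for particular methods. This paper studies the best constant over all methods.

Let $f:\RR^d\to\RR$ have an $L$-Lipschitz gradient and satisfy $f(\bzero)-f^\star\leq\Delta$, where $f^\star:=\inf f$. A \emph{method} makes $N$ adaptive calls to the oracle $\bx\mapsto(f(\bx),\nabla f(\bx))$ and returns a point $\hat\bx$. Each query, and the output, is a measurable function of the earlier answers and a random seed. The method may know $d$, $L$ and $\Delta$. Define
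\begin{equation}\label{def:E}
\cE_N^{\rm ran}:=\inf_{\text{methods}}\ \sup_{d,\,f}\ \frac{\EE\|\nabla f(\hat\bx)\|^2}{L\Delta}.
\end{equation}
Restricting the infimum to deterministic methods gives $\cE_N^{\rm det}$. Withholding the function values gives $\cE_N^{{\rm ran},\nabla}$ and $\cE_N^{{\rm det},\nabla}$. By rescaling, none of these numbers depends on $L$ or $\Delta$.

We also consider $L$-smooth functions that satisfy the Polyak--\L{}ojasiewicz (\PL) inequality~\cite{P63,KNS16}
\begin{equation}\label{eq:PL}
\tfrac12\|\nabla f(\bx)\|^2\geq\mu\bigl(f(\bx)-f^\star\bigr),\qquad\bx\in\RR^d.
\end{equation}
With $\kappa:=L/\mu$, and the supremum taken over such functions with $f(\bzero)>f^\star$, put
\begin{equation}\label{def:M}
\mathcal M_N(\kappa):=\inf_{\text{deterministic methods}}\ \sup_{d,\,f}\ \frac{f(\hat\bx)-f^\star}{f(\bzero)-f^\star}.
\end{equation}

\subsection{From sampled to global constraints}

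Our starting point is the work of Hong and Ling~\cite{HL26}. They analyze gradient descent (GD) through a semidefinite program (SDP) in which \eqref{eq:PL} is imposed only at the iterates, and they find its exact asymptotic factor for every stepsize in $(0,2/L)$. For large $\kappa$, the best of these factors is
\[
1-\frac{2D_0+o(1)}{\kappa},\qquad D_0=\frac{4}{3\sqrt3}=0.769\ldots
\]
The same number appears without the \PL{} assumption. With the best constant stepsize, the smallest squared gradient among the GD iterates is asymptotically $L\Delta/(D_0N)$ in the worst case~\cite{AKZ22,RGP26}. Both statements say that a step gains $D_0\sigma^2/L$ when the \emph{sampled} gradients have norm at least $\sigma$.

Hong and Ling point out that their extremal data need not come from a globally \PL{} function. Indeed, Cortild and Ketels~\cite{CK26} obtained better factors by using \eqref{eq:PL} away from the iterates. This suggests the following question.
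\begin{center}
\emph{How much does a step gain if the gradient is large at all nearby points,\\ and can a method collect this gain without any \PL{} assumption?}
\end{center}
We show that a suitable step gains $D\sigma^2/L$, with $D=1.429\ldots$. If it gains less, an explicit search finds a gradient of norm at most about $\sigma$. The search is run only once, so its cost does not affect the leading constant. Conversely, we construct functions whose gradient has norm at least $\sigma$ at every point a method can reach, but on which no method gains more than $1.5\,\sigma^2/L$ per call in the long run.

\subsection{Our contributions}

\begin{enumerate}
\item {\bf The complexity of finding stationary points.} For all sufficiently large $N$,
\[
\frac{2}{3(N+2)}\ \leq\ \cE_N^{\rm ran},\ \cE_N^{\rm det},\ \cE_N^{{\rm ran},\nabla}\ \leq\ \frac{7}{10N}.
\]
The lower bound holds for every $N$. The method behind the upper bound needs to know $L$, but not $\Delta$.

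\item {\bf Fixed-step methods are not optimal.} An elementary argument gives $\cE_N^{{\rm det},\nabla}\geq1/(N+1)$. Our upper bound therefore shows that every deterministic gradient-only method needs asymptotically at least $1.42$ times as many calls as necessary. This covers all stepsize schedules, all momentum methods with prescribed coefficients, and all methods obtained by optimizing such coefficients in a PEP.

\item {\bf The optimal linear rate under the \PL{} condition.} For $\kappa\geq62$ and all $N\geq1$,
\[
\Bigl(1-\frac{3}{\kappa-32}\Bigr)^{N+2}\leq\mathcal M_N(\kappa)\leq\Bigl(1-\frac{2D}{\kappa+48}\Bigr)^{N}.
\]
The upper bound is achieved by plain GD. For large $\kappa$ and small $\varepsilon$, reducing the gap by a factor $\varepsilon$ thus takes between $\frac13\kappa\log\frac1\varepsilon$ and $0.35\,\kappa\log\frac1\varepsilon$ calls, to leading order. In this limit no deterministic method saves five percent over tuned GD.
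\end{enumerate}

\subsection{Related work}

Abbaszadehpeivasti, de Klerk and Zamani~\cite{AKZ22} obtained the constant $3\sqrt3/4=1.299\ldots$ for GD on smooth nonconvex functions. Rotaru, Glineur and Patrinos~\cite{RGP26} gave tight rates for all constant stepsizes. Das Gupta, Van Parys and Ryu~\cite{DVR24} optimized fixed-step methods numerically and found slight improvements. We know of no earlier dimension-free guarantee with leading constant below $1$.

Carmon, Duchi, Hinder and Sidford~\cite{CDHS20} proved the lower bound of order $L\Delta/N$, without aiming at its constant. We use their zero-chain framework, the resisting oracle of Nemirovsky and Yudin~\cite{NY83}, and random rotations as in~\cite{WS17,CDHS20}. Hard functions given as envelopes of quadratics appear in the convex lower bound of Drori~\cite{D17}. The new ingredients here are the chain itself and its gradient estimate.

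Chewi, Bubeck and Salim~\cite{CBS23} showed that function values or randomization improve the order of the complexity in dimension one. Proposition~\ref{prop:gradonly} is their constant-gradient resisting oracle with the constant tracked, and we claim no novelty for it. Turning a failed progress guarantee into a useful search is also the idea of~\cite{CDHS17}, where the failure exposes negative curvature.

Under the \PL{} condition, the SDP factors of~\cite{AKZ23,HL26} were improved numerically by the stronger inequalities of~\cite{RHT26}. The closest antecedent of our upper bound is~\cite{CK26}. That work combines a gradient curve with an upper quadratic model, and proves that $(1-\mu t)^2$ is the exact factor for stepsizes $t\leq1/L$. Our Lemma~\ref{lem:path} follows a curve of upper models and uses a lower model to limit how fast the curve turns. Yue, Fang and Lin~\cite{YFL23} proved the lower bound $\Omega(\kappa\log(1/\varepsilon))$. We borrow their idea of giving a chain geometric weights.

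Section~\ref{s:prelim} defines the method and the hard functions. Section~\ref{s:main} states and proves the theorems, using lemmas proved in the appendices.

\subsection{Notation}

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $s_+:=\max\{s,0\}$. For a convex function of one variable, a prime denotes the right derivative. Except in the statements of the theorems, we rescale so that $L=1$.

\subsection{Disclosure of AI assistance}

This manuscript, including its proofs, was produced by an AI system. No proof relies on a numerical solver. The only numerical inputs are the elementary evaluations in \eqref{eq:num1} and \eqref{eq:num2}.

\section{Preliminaries and constructions}\label{s:prelim}

\subsection{Upper models}

Let $f$ be $1$-smooth. Call $(\bc,m)\in\RR^d\times\RR$ an \emph{upper model} if $f(\bx)\leq m+\frac12\|\bx-\bc\|^2$ for all $\bx$. Increasing $m$ preserves this property. By the descent lemma, every point $\by$ supplies the upper model
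\begin{equation}\label{eq:model}
\bigl(\by-\nabla f(\by),\ f(\by)-\tfrac12\|\nabla f(\by)\|^2\bigr).
\end{equation}
The next lemma is a form of the smooth interpolation inequalities~\cite{THG17}.

\begin{lemma}\label{lem:models}
Let $(\bc,m)$ and $(\bc',m')$ be upper models. For every $\bx$, with $\bg=\nabla f(\bx)$,
\begin{equation}\label{eq:ball}
f(\bx)+\tfrac12\|\bg\|^2\leq m+\tfrac14\|\bx+\bg-\bc\|^2 .
\end{equation}
Moreover, for $s\in[0,1]$ the following pair is an upper model:
\[
\bc_s:=(1-s)\bc+s\bc',\qquad m_s:=(1-s)m+sm'+\tfrac14s(1-s)\|\bc-\bc'\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\bb=\bx+\bg$. Smoothness gives $f(\by)\geq f(\bx)+\frac12\|\bg\|^2-\frac12\|\by-\bb\|^2$. Comparing this with the upper model at $\by=(\bb+\bc)/2$ proves \eqref{eq:ball}. Averaging \eqref{eq:ball} over the two models gives
\[
f(\bx)+\tfrac12\|\bg\|^2\leq m_s+\tfrac14\|\bx+\bg-\bc_s\|^2\leq m_s+\tfrac12\|\bx-\bc_s\|^2+\tfrac12\|\bg\|^2.\qedhere
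\]
\end{proof}

\subsection{Gradient descent with one probe}\label{s:alg}

The function $2\sin\theta-\theta\cos\theta$ increases from $0$ to $2$ on $[0,\pi/2]$. Define $\theta$, $D$ and $t_\star$ by
\begin{equation}\label{def:theta}
2\sin\theta-\theta\cos\theta=1,\qquad D:=\frac{\theta}{\cos\theta},\qquad t_\star:=\frac{1+\sin\theta}{\cos\theta}-1 .
\end{equation}
The left side of the first equation is $0.9997\ldots$ at $0.8944$ and $1.0001\ldots$ at $0.8947$. Hence
\begin{equation}\label{eq:num1}
0.8944<\theta<0.8947,\qquad \tfrac{10}{7}<1.4287<D<1.43,\qquad 1.84<t_\star<1.85 .
\end{equation}
Fix $\eta\in(0,1/3)$, and put $I:=\lceil D/\eta\rceil$ and $J:=\lceil\eta^{-1}\log(3/\eta^2)\rceil$.

\medskip
\noindent{\bf The probe at a point $\bx$.} Set $\bc_0=\bx-\nabla f(\bx)$. For $i=0,\ldots,I-1$:
\begin{enumerate}
\item Starting from $\by=\bc_i$, apply the update $\by\leftarrow\bc_i+(1-\eta)\nabla f(\by)$ exactly $J$ times. Call the result $\by_i$.
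\item Set $\bp_i=\nabla f(\by_i)$ and $\bc_{i+1}=\by_i-\bp_i$.
\end{enumerate}
Return a point $\by_i$ with the smallest $\|\bp_i\|$.

\medskip
\noindent{\bf The method.} Run $\bx_{k+1}=\bx_k-t_\star\nabla f(\bx_k)$ for $k=0,\ldots,n-1$, from $\bx_0=\bzero$. In the deterministic version, choose $k$ to minimize $f(\bx_k)-f(\bx_{k+1})$. In the randomized version, choose $k$ uniformly from $\{0,\ldots,n-1\}$. Return the output of the probe at $\bx_k$.

\medskip
The method makes at most $n+1+I(J+1)$ calls, and its randomized version uses no function values. For general $L$ it is applied to $f/L$.

\subsection{The hard chain}\label{s:chain}

Let $r:=25/24$, $\varphi_0:=\arctan(7/24)$ and $\varphi_1:=\arctan(12/5)$. For $\varphi\in[\varphi_0,\varphi_1]$ put $\omega:=\varphi-\varphi_0+7/24$ and
\[
X(\varphi):=2(\cos\varphi+\omega\sin\varphi)-r,\qquad Y(\varphi):=2(\sin\varphi-\omega\cos\varphi).
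\]
This curve is an arc of the involute of a circle. It starts at $(r,0)$ and satisfies
\begin{equation}\label{eq:involute}
(X',Y')=2\omega(\cos\varphi,\sin\varphi),\qquad(X+r)\cos\varphi+Y\sin\varphi=2 .
\end{equation}
Let $(X_*,Y_*)$ be its endpoint at $\varphi_1$. From $\varphi_0=0.283794\ldots$ and $\varphi_1=1.176005\ldots$ we get
\begin{equation}\label{eq:num2}
0<\omega-\varphi<0.008,\qquad1.9131<X_*<1.9132,\qquad0.9354<Y_*<0.9355 .
\end{equation}
Define the convex nondecreasing function
\[
\Gamma(s):=\begin{cases}
0,&s\leq r,\\
Y(\varphi),&s=X(\varphi),\quad\varphi_0\leq\varphi\leq\varphi_1,\\
Y_*+\frac{12}5z+\frac45z^2,&s=X_*+z,\quad z\geq0 .
\end{cases}
\]
Let $h>X_*$ solve $\Gamma(h)=h$. By \eqref{eq:num2}, $0.53<h-X_*<0.535$. Hence $2.44<h<2.4482$, and in particular
\begin{equation}\label{eq:h}
h^2/4<3/2 .
\end{equation}
Let $P$ be the increasing concave function with $P(0)=0$ and
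\[
P'(y)=\max\bigl\{2-y,\ r+\tfrac14(r-y),\ r\bigr\}.
\]
Thus $P'=r$ on $[r,\infty)$. Put $\Theta:=P\circ\Gamma$ and
\[
\psi(s,y):=\tfrac12\bigl(\Theta(s)-P(y)\bigr)_+ .
\]
This penalty is positive exactly when $y<\Gamma(s)$, and it is convex by Lemma~\ref{lem:profile}.

For $n\geq1$ and $q\in(0,1]$, with the convention $\xi_0:=h$, define
\begin{equation}\label{def:chain}
\begin{aligned}
V(\bxi)&:=\sum_{k=1}^nq^{2k}\Bigl[\tfrac14(h^2-\xi_k^2)+\psi(\xi_{k-1},\xi_k)\Bigr],\\
f_{n,q}(\bx)&:=\min_{\bxi\in[0,h]^n}\Bigl\{V(\bxi)+\tfrac12\sum_{k=1}^n(x_k-q^k\xi_k)^2\Bigr\},\qquad\bx\in\RR^n .
\end{aligned}
\end{equation}
Every summand of $V$ is nonnegative and $V(h,\ldots,h)=0$, so $\min f_{n,q}=0$. Writing $c_k=q^k\xi_k$, we also have
\begin{equation}\label{def:H}
f_{n,q}(\bx)=\tfrac12\|\bx\|^2-H(\bx),\qquad H(\bx):=\max_{\bxi\in[0,h]^n}\bigl\{\langle\bx,\bc\rangle-V(\bxi)-\tfrac12\|\bc\|^2\bigr\}.
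\end{equation}

\section{Main theorems}\label{s:main}

\begin{theorem}[\bf Main theorem]\label{thm:main}
Let $D$ be given by \eqref{def:theta}, so that $1/D<7/10$. The dimension-free minimax values \eqref{def:E} and \eqref{def:M} satisfy the following bounds.
\begin{enumerate}
\item {\bf All methods.} For every $N\geq1$,
\[
\cE_N^{\rm ran}\geq\frac{2}{3(N+2)}.
\]
\item {\bf Function values or randomization.} As $N\to\infty$,
\[
\max\bigl\{\cE_N^{\rm det},\ \cE_N^{{\rm ran},\nabla}\bigr\}\leq\frac{1}{DN}\Bigl(1+O\bigl((\log N/N)^{1/3}\bigr)\Bigr).
\]
\item {\bf Deterministic gradient-only methods.} For every $N\geq1$, $\cE_N^{{\rm det},\nabla}\geq1/(N+1)$.
\item {\bf The \PL{} class.} For every $\kappa\geq62$ and $N\geq1$,
\[
\Bigl(1-\frac{3}{\kappa-32}\Bigr)^{N+2}\leq\mathcal M_N(\kappa)\leq\Bigl(1-\frac{2D}{\kappa+48}\Bigr)^{N}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Comparisons with existing works}
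The table lists the leading constant $C$ in $\|\nabla f(\hat\bx)\|^2\approx CL\Delta/N$ as $N\to\infty$, and the constant $A$ in the \PL{} factor $1-A/\kappa$ as $\kappa\to\infty$. Each earlier bound is evaluated at its best stepsize.
\begin{center}
\begin{tabular}{lcc}
\hline
& $C$ (smaller is better) & $A$ (larger is better)\\
\hline
Descent lemma~\cite{P63,KNS16} & $2$ & $1$\\
Sampled constraints~\cite{AKZ22,AKZ23,HL26} & $1.299\ldots$ & $1.539\ldots$\\
Global \PL{} inequality~\cite[Theorem 3.1]{CK26} & -- & $2.25$\\
Guarantee proved here & $0.699\ldots$ & $2.85\ldots$\\
Limit proved here & $2/3$ & $3$\\
\hline
\end{tabular}
\end{center}
The comparison is asymptotic. The probe is expensive, and we claim no advantage for small $N$.

\paragraph{Summary of the proof}
Item 2 follows from Theorem~\ref{thm:upper} with $\eta=(\log N/N)^{1/3}$ and $n=N-1-I(J+1)$, since then $I(J+1)=O(\eta N)$. Item 1 follows from Theorem~\ref{thm:lower} by letting $\delta\to0$. Item 3 is Proposition~\ref{prop:gradonly}, and item 4 is Theorem~\ref{thm:PL}.

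\subsection{The upper bound for stationary points}

\begin{theorem}[\bf Upper bound]\label{thm:upper}
Let $f$ be $L$-smooth and $\eta\in(0,1/3)$. For every $\bx$, the output $\hat\bx$ of the probe at $\bx$ satisfies
\begin{equation}\label{eq:descent}
f(\bx)-f\Bigl(\bx-\frac{t_\star}{L}\nabla f(\bx)\Bigr)\geq(1-3\eta)^2\,\frac DL\,\|\nabla f(\hat\bx)\|^2 .
\end{equation}
If also $f(\bzero)-f^\star\leq\Delta$, then the deterministic method of Section~\ref{s:alg} returns a point with
\[
\|\nabla f(\hat\bx)\|^2\leq\frac{L\Delta}{(1-3\eta)^2Dn},
\]
and the randomized version satisfies the same bound in expectation.
\end{theorem}

\noindent{\bf Proof insights.}
Each round of the probe is an approximate proximal step on the height $m$ of the upper models, viewed as a function of the center $\bc$. While the gradients stay large, the rounds trace a steep path of upper models. By \eqref{eq:ball}, this path must avoid a growing ball around $\bx+\nabla f(\bx)$. It therefore cannot turn quickly, and it passes close to the next GD iterate.

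\begin{proof}
Let $\sigma:=(1-3\eta)\min_{i<I}\|\bp_i\|$. If $\sigma=0$, then \eqref{eq:descent} follows from the descent lemma, because $t_\star<2$. Otherwise Lemma~\ref{lem:probe} gives a path of upper models with slope $\sigma$ and depth at least $I\eta\sigma^2\geq D\sigma^2$. Lemma~\ref{lem:path} then gives \eqref{eq:descent}.

The $n$ decreases $f(\bx_k)-f(\bx_{k+1})$ sum to at most $\Delta$. Their minimum and their mean are thus at most $\Delta/n$, and the remaining claims follow from \eqref{eq:descent}.
\end{proof}

Without function values or randomization, the same guarantee is impossible.

\begin{proposition}[after \cite{CBS23}]\label{prop:gradonly}
For every $N\geq1$, $\cE_N^{{\rm det},\nabla}\geq1/(N+1)$.
\end{proposition}

\begin{proof}
Run the method with $d=1$, $L=1$ and $\Delta=N+1$, answering every query with the derivative $1$. Let $S$ consist of the $N$ queries and the output. Choose $f$ with $f'(x)=(1-\operatorname{dist}(x,S))_+$. This function is $1$-smooth and agrees with all the answers. It satisfies $f'(\hat x)=1$ and $f(0)-f^\star\leq\int_\RR f'\leq N+1$.
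\end{proof}

\subsection{The lower bound for stationary points}

\begin{theorem}[\bf Lower bound]\label{thm:lower}
Let $L,\Delta,\delta>0$ and $N\geq1$. There is a dimension $d$ with the following property. For every randomized method making $N$ calls, there is an $L$-smooth $f:\RR^d\to\RR$ with $f(\bzero)-f^\star\leq\Delta$ such that, with probability at least $1-\delta$,
\[
\|\nabla f(\hat\bx)\|^2\geq\frac{2L\Delta}{3(N+2)} .
\]
\end{theorem}

\noindent{\bf Proof insights.}
In \eqref{def:chain} with $q=1$, moving one coordinate from $0$ to $h$ releases the energy $h^2/4$. A coordinate starts to pull its successor only when it exceeds $r$, and an undiscovered coordinate is never pulled beyond $r$. Each call therefore reveals at most one direction. The graph of $\Gamma$ is chosen so that the gradient has norm at least $1$ until every coordinate reaches $h$. Its involute part is the same kind of curve that is extremal in the upper bound, which explains why the two bounds are close.

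\begin{proof}
Let $n=N+1$, and let $H$ be given by \eqref{def:H} with $q=1$. By Lemmas~\ref{lem:basic} and~\ref{lem:force},
\begin{equation}\label{eq:chainfacts}
f_{n,1}(\bzero)\leq\frac{h^2}{4}(N+2),\qquad\|\nabla f_{n,1}(\bx)\|\geq1\quad\text{whenever }x_n\leq0 .
\end{equation}

\noindent{\bf The rotated function.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\zeta\in(0,1)$ and $R\geq1$. For a matrix $\BU\in\RR^{d\times n}$ with orthonormal columns $\bu_1,\ldots,\bu_n$, put
\[
\Phi_{\BU}(\by):=\tfrac12\|\by\|^2-\chi(\|\by\|/R)\,H(\BU^\top\by-\zeta\bone).
\]
Below, implied constants depend only on $n$. By Lemma~\ref{lem:basic}, $H$ is convex, $\nabla H$ is $2$-Lipschitz, and $\|\nabla H\|\leq h\sqrt n$. In particular $|H(\bx)|=O(1+\|\bx\|)$.

The gradient of $\Phi_{\BU}$ is locally Lipschitz. Almost everywhere, its Jacobian is $\BI-\chi\,\BU\nabla^2H\,\BU^\top$ plus terms of norm $O(1/R)$ that contain derivatives of $\chi$. So $\Phi_{\BU}$ is $L'$-smooth with $L'=1+O(1/R)$.

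For large $R$, we have $\Phi_{\BU}(\by)\geq0$ and $\|\nabla\Phi_{\BU}(\by)\|\geq\|\by\|-O(1)\geq1$ when $\|\by\|\geq R$. For $\|\by\|\leq R$ and $\bx=\BU^\top\by$,
\[
\Phi_{\BU}(\by)=f_{n,1}(\bx)+\tfrac12\|\by-\BU\bx\|^2+O(\zeta),\qquad
\BU^\top\nabla\Phi_{\BU}(\by)=\nabla f_{n,1}(\bx-\zeta\bone)+\zeta\bone .
\]
By \eqref{eq:chainfacts}, the initial gap of $\Phi_{\BU}$ is at most $\Delta'=\frac{h^2}4(N+2)+O(\zeta)$, and
\begin{equation}\label{eq:large}
\|\nabla\Phi_{\BU}(\by)\|\geq1-\zeta\sqrt n\qquad\text{if }\langle\bu_n,\by\rangle\leq\zeta\text{ or }\|\by\|\geq R .
\end{equation}
By \eqref{eq:h}, we can fix $\zeta<1/\sqrt n$ and $R$, depending only on $n$, so that
\[
\frac{(1-\zeta\sqrt n)^2}{L'\Delta'}\geq\frac{2}{3(N+2)} .
\]
After rescaling we may assume $(L,\Delta)=(L',\Delta')$.

\medskip\noindent{\bf One direction per call.}
Define $\Phi^{(k)}$ like $\Phi_{\BU}$, but with the maximum in \eqref{def:H} restricted to $\xi_{k+1}=\cdots=\xi_n=0$. It depends only on $\bu_1,\ldots,\bu_k$. Call $\by$ \emph{$k$-good} if $\|\by\|\geq2R$, or if $\langle\bu_l,\by\rangle\leq\zeta$ for all $l\geq k$. By Lemma~\ref{lem:basic}(b), $\Phi_{\BU}$ and $\Phi^{(k)}$ have the same value and gradient at every $k$-good point.

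Draw $\BU$ uniformly, independently of the seed. Let $\by_1,\ldots,\by_N$ be the queries and $\by_n$ the output obtained when the $k$th call is answered using $\Phi^{(k)}$. Then $\by_k$ depends only on the seed and on $\bu_1,\ldots,\bu_{k-1}$. Given these, each $\bu_l$ with $l\geq k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Chebyshev's inequality and a union bound give
\[
\Pr\bigl(\text{some }\by_k\text{ is not }k\text{-good}\bigr)\leq\frac{4R^2n^2}{\zeta^2(d-n)}\leq\delta
\]
for large $d$. If every $\by_k$ is $k$-good, then by induction this run coincides with the run on $\Phi_{\BU}$, and \eqref{eq:large} applies to the output. By averaging, some fixed $\BU$ has this property with probability at least $1-\delta$ over the seed.
\end{proof}

\subsection{The Polyak--\L{}ojasiewicz class}

\begin{theorem}[\bf \PL{} class]\label{thm:PL}
Let $0<\mu\leq L$ and $\kappa=L/\mu$.
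\begin{enumerate}
\item If $f$ is $L$-smooth and satisfies \eqref{eq:PL}, then for every $\bx$,
\[
f\Bigl(\bx-\frac{t_\star}{L}\nabla f(\bx)\Bigr)-f^\star\leq\Bigl(1-\frac{2D}{\kappa+48}\Bigr)\bigl(f(\bx)-f^\star\bigr).
\]
\item If $\kappa\geq62$, then $\mathcal M_N(\kappa)\geq\bigl(1-\frac3{\kappa-32}\bigr)^{N+2}$ for every $N\geq1$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof insights.}
For item 1 the probe is used only in the analysis. A small decrease produces a nearby point with a small gradient, and \eqref{eq:PL} at that point shows that the gap was already small. For item 2 we take $q<1$. The energy left in the chain is then at most about $h^2/(4(1-q^2))$ times the squared gradient.

\begin{proof}
{\bf Upper bound.}
Let $\bg=\nabla f(\bx)$ and $\varepsilon:=f(\bx)-f(\bx-t_\star\bg)$. Fix any $\sigma>\sqrt{\varepsilon/D}$. The descent lemma and \eqref{eq:num1} give
\[
\|\bg\|^2\leq\frac{\varepsilon}{t_\star(1-t_\star/2)}\leq(3.3\,\sigma)^2 .
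\]
Let $\eta\leq1/20$ and run the probe at $\bx$ without a limit on the number of rounds. Since $\varepsilon<D\sigma^2$, Lemma~\ref{lem:path} excludes a path of slope $\sigma$ and depth $D\sigma^2$. By Lemma~\ref{lem:probe}, there is therefore a first index $i$ with $(1-3\eta)\|\bp_i\|<\sigma$, and the path ending at $\bc_i$ has depth less than $D\sigma^2$. Hence $\|\bc_i-\bc_0\|\leq D\sigma$, and
\[
\|\by_i-\bx\|\leq\|\bp_i\|+D\sigma+\|\bg\|\leq6\sigma .
\]
Smoothness and \eqref{eq:PL} at $\by_i$ give
\[
f(\bx)-f^\star\leq\tfrac\kappa2\|\bp_i\|^2+6\sigma\|\bp_i\|+18\sigma^2\leq\frac{(\kappa/2+24)\,\sigma^2}{(1-3\eta)^2}.
\]
Letting $\eta\to0$ and $\sigma^2\to\varepsilon/D$ proves item 1.

\medskip\noindent{\bf Lower bound.}
Let $q^2=1-3/(\kappa-32)\in[0.9,1)$, $n\geq N+2$ and $d=n+N+1$. For $\BU\in\RR^{d\times n}$ with orthonormal columns $\bu_k$, put
\[
\Phi(\by):=f_{n,q}(\BU^\top\by)+\tfrac12\|\by-\BU\BU^\top\by\|^2=\tfrac12\|\by\|^2-H(\BU^\top\by).
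\]
By Lemmas~\ref{lem:basic} and~\ref{lem:PL}, $\Phi$ is $1$-smooth, has minimum $0$, and satisfies \eqref{eq:PL} with $\mu=1/\kappa$.

Given a deterministic method, we choose $\BU$ during its run. When it makes the query $\by_k$, choose a unit vector $\bu_k$ orthogonal to $\by_1,\ldots,\by_k$ and $\bu_1,\ldots,\bu_{k-1}$. All later columns will also be orthogonal to $\by_k$. By Lemma~\ref{lem:basic}(b), the answer at $\by_k$ is then determined by $\bu_1,\ldots,\bu_k$. At the end, choose the remaining columns orthogonal to all queries and to the output $\hat\by$.

The coordinates of $\BU^\top\hat\by$ with index at least $N+1$ vanish. So the minimizer in \eqref{def:chain} has $\xi_k=0$ for $k\geq N+2$. With Lemma~\ref{lem:basic}(c), this gives
\[
\frac{\Phi(\hat\by)}{\Phi(\bzero)}\geq\frac{\sum_{k=N+2}^nq^{2k}}{\sum_{k=0}^nq^{2k}} .
\]
The right side tends to $q^{2(N+2)}$ as $n\to\infty$.
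\end{proof}

\section{Concluding remarks}

A PEP that constrains the gradient only at the iterates of a prescribed method is exact for the smallest gradient among those iterates. It does not capture the complexity of finding a small gradient. A worst-case trajectory of such a program may pass near points with smaller gradients, and one adaptive or random decision suffices to find them. Asymptotically, this lowers the leading constant from about $1.3$ to below $0.7$, and no method can lower it below $2/3$ in unrestricted dimension. The same two constructions bound the optimal deterministic rate on ill-conditioned \PL{} functions to the same accuracy, without an interpolation theorem for that class.

We have not determined the exact constants, nor shown that the corresponding limits exist. The function $\Gamma$ was chosen to keep the verification short, and the method uses no momentum, so we do not expect either bound to be final. It also remains open whether the exact constants of the two problems satisfy $A=2/C$, as our bounds do.

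\appendix
\section*{Appendix}

\section{Lemmas for Theorem~\ref{thm:upper}}

In this section $f$ is $1$-smooth, $\bx$ is fixed, and
\[
\bg:=\nabla f(\bx),\qquad\bc_0:=\bx-\bg,\qquad m_0:=f(\bx)-\tfrac12\|\bg\|^2 .
\]
A \emph{path of slope $\sigma>0$ and depth $T\geq0$} is a $(1/\sigma)$-Lipschitz map $\bc:[0,T]\to\RR^d$ such that $\bc(0)=\bc_0$ and every pair $(\bc(\tau),m_0-\tau)$ is an upper model.

Put $w:=\tan\theta$ and $a:=(1-\sin\theta)/\cos\theta$. Then $w+a=1/\cos\theta$, and \eqref{def:theta} gives
\begin{equation}\label{eq:aw}
w-a=\theta,\qquad w^2-a^2=D,\qquad2aw=1-a^2,\qquad1+t_\star=1/a .
\end{equation}

\begin{lemma}\label{lem:wirtinger}
Every Lipschitz map $\BG:[a,w]\to\RR^d$ satisfies
\[
Q(\BG):=\int_a^w\frac{\|\BG'(s)\|^2-\|\BG(s)\|^2}{s^2}\,ds\ \geq\ \frac{\cos\theta}{aw}\Bigl(\|\BG(w)\|^2-2w\langle\BG(a),\BG(w)\rangle\Bigr).
\]
\end{lemma}

\begin{proof}
It suffices to treat a scalar function $G$. For $E(s)=A\cos(s-a)+B\sin(s-a)$, the function $W=E-sE'$ satisfies
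\begin{equation}\label{eq:EL}
W'=sE,\qquad(W'/s^2)'=-W/s^2 .
\end{equation}
By \eqref{eq:aw}, $W(a)=A-aB$ and $W(w)=A/\cos\theta$. Choose $A$ and $B$ so that $W=G$ at both endpoints. Since $a\cos\theta+\sin\theta=1$,
\[
E(a)=G(w)\cos\theta,\qquad E(w)=\frac{\cos\theta}{a}\bigl(G(w)-wG(a)\bigr).
\]
Integration by parts gives
\[
Q(W)=\Bigl[\frac{WE}{s}\Bigr]_a^w=\frac{\cos\theta}{aw}\bigl(G(w)^2-2wG(a)G(w)\bigr).
\]
The difference $Z=G-W$ vanishes at both endpoints, so $Q(G)=Q(W)+Q(Z)$ by \eqref{eq:EL}. The solution $W_0=\cos(s-a)+s\sin(s-a)$ of the second equation in \eqref{eq:EL} is positive on $[a,w]$. Therefore
\[
\frac{Z'^2-Z^2}{s^2}=\frac{1}{s^2}\Bigl(Z'-\frac{W_0'}{W_0}Z\Bigr)^2+\Bigl(\frac{W_0'Z^2}{s^2W_0}\Bigr)'
\]
almost everywhere, and integrating gives $Q(Z)\geq0$.
\end{proof}

\begin{lemma}\label{lem:path}
If there is a path of slope $\sigma$ and depth at least $D\sigma^2$, then $f(\bx-t_\star\bg)\leq f(\bx)-D\sigma^2$.
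\end{lemma}

\begin{proof}
Replacing $f$ by $f(\sigma\,\cdot)/\sigma^2$, we may assume $\sigma=1$. For $s\in[a,w]$ put
\[
\BG(s):=\tfrac12\bigl(\bx+\bg-\bc(s^2-a^2)\bigr),\qquad\bz:=\BG(w).
\]
Then $\BG(a)=\bg$ and $\|\BG'(s)\|\leq s$ almost everywhere. By \eqref{eq:ball}, $\|\BG(s)\|^2\geq\|\bg\|^2+s^2-a^2$. Hence
\[
Q(\BG)\leq(a^2-\|\bg\|^2)\int_a^w\frac{ds}{s^2}=(a^2-\|\bg\|^2)\frac{\theta}{aw}.
\]
Lemma~\ref{lem:wirtinger} and the bound on $\|\BG(w)\|$ now give
\[
\|\bz\|^2-2w\langle\bg,\bz\rangle\leq D(a^2-\|\bg\|^2),\qquad\|\bz\|^2\geq\|\bg\|^2+D .
\]
Using \eqref{eq:aw}, we obtain
\begin{align*}
\frac{aw}{2}\Bigl(\|2\bz-\bg/a\|^2-\|\bg\|^2\Bigr)
&=\bigl(\|\bz\|^2-2w\langle\bg,\bz\rangle\bigr)-a^2\|\bz\|^2+w^2\|\bg\|^2\\
&\leq(w^2-a^2-D)\|\bg\|^2=0 .
\end{align*}
Since $\bx-t_\star\bg-\bc(D)=2\bz-\bg/a$, the upper model $(\bc(D),m_0-D)$ yields
\[
f(\bx-t_\star\bg)\leq m_0-D+\tfrac12\|\bg\|^2=f(\bx)-D.\qedhere
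\]
\end{proof}

\begin{lemma}\label{lem:probe}
Run the probe at $\bx$ for any number of rounds. Then $\|\by_i-\bc_i\|\leq\|\bp_i\|$ for all $i$. If $(1-3\eta)\|\bp_i\|\geq\sigma>0$ for all $i<k$, then there is a path of slope $\sigma$ and depth at least $k\eta\sigma^2$ that ends at $\bc_k$.
\end{lemma}

\begin{proof}
{\bf The inner loop.} Fix $i$, and write $\bp=\bp_i$ and $\bv=\by_i-\bc_i$. The map $\by\mapsto\bc_i+(1-\eta)\nabla f(\by)$ is a contraction with factor $1-\eta$, and $(1-\eta)^J\leq\eta^2/3$. So the residual $\rho:=\|\bv-(1-\eta)\bp\|$ satisfies
\[
\rho\leq\tfrac{\eta^2}{3}\|\nabla f(\bc_i)\|\leq\tfrac{\eta^2}{3}\bigl(\|\bp\|+\|\bv\|\bigr)\leq\tfrac{\eta^2}{3}\bigl(2\|\bp\|+\rho\bigr).
\]
Thus $\rho\leq\eta^2\|\bp\|$, and
\begin{equation}\label{eq:inner}
\|\bv\|\leq(1-\eta+\eta^2)\|\bp\|,\qquad\|\bc_{i+1}-\bc_i\|=\|\bv-\bp\|\leq\eta(1+\eta)\|\bp\| .
\end{equation}
This proves the first claim.

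\medskip\noindent{\bf One segment.} Define $m_{i+1}:=m_i-\eta(1-2\eta)\|\bp\|^2$. Assume inductively that $(\bc_i,m_i)$ is an upper model, as it is for $i=0$. The model \eqref{eq:model} at $\by_i$ has center $\bc_{i+1}$, and its height is at most
\[
m_i+\tfrac12\|\bv\|^2-\tfrac12\|\bp\|^2\leq m_i-\eta\bigl(1-\tfrac32\eta\bigr)\|\bp\|^2 .
\]
Also $\frac14\|\bc_{i+1}-\bc_i\|^2\leq\frac12\eta^2\|\bp\|^2$, because $\eta<1/3$. By Lemma~\ref{lem:models}, the whole segment from $(\bc_i,m_i)$ to $(\bc_{i+1},m_{i+1})$ consists of upper models.

\medskip\noindent{\bf The path.} For $i<k$, \eqref{eq:inner} gives
\[
m_i-m_{i+1}\geq\frac{1-2\eta}{1+\eta}\|\bp_i\|\,\|\bc_{i+1}-\bc_i\|\geq\sigma\|\bc_{i+1}-\bc_i\| .
\]
Moreover $m_i-m_{i+1}\geq\eta\sigma^2$, since $1-2\eta\geq(1-3\eta)^2$. Concatenate the first $k$ segments and parametrize them by $\tau=m_0-m$.
\end{proof}

\section{Lemmas for Theorem~\ref{thm:lower}}

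We use the notation of Section~\ref{s:chain}. Define the affine function
\[
\lambda(s):=\lambda_*-\tfrac23(s-X_*),\qquad\lambda_*:=X_*+r-\tfrac52>0.4547 .
\]
It serves as a multiplier in Lemma~\ref{lem:force}.

\begin{lemma}\label{lem:profile}
The functions $\Theta$ and $\psi$ are convex. For $s\in[r,h]$ the following statements hold.
\begin{enumerate}
\item[(a)] $\lambda(s)>0$ and $s+r\lambda(s)\geq2$.
\item[(b)] If $\Gamma(s)<r$ and $\varphi=\arctan\Gamma'(s)$, then $(s+r)\cos\varphi+\Gamma(s)\sin\varphi\geq2$ and $\cos\varphi\leq\lambda(s)$.
\item[(c)] If $\Gamma(s)\geq r$, then $s+r-r\Gamma'(s)=\lambda(s)$ and $\lambda(s)\Gamma'(s)\geq\lambda(\Gamma(s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=s-X_*$. By \eqref{eq:num2}, $\Gamma$ takes the value $r$ at some $z\in(0.04,0.05)$.

\medskip\noindent{\bf Convexity.} We have $\Theta'=0$ on $(-\infty,r)$. On $[r,\infty)$ the function $\Theta'=P'(\Gamma)\Gamma'$ is positive and locally Lipschitz. On the involute, $P'>1$ and $P''\geq-1$ give, almost everywhere,
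\[
\frac{d}{d\varphi}\log\bigl(P'(Y)\tan\varphi\bigr)\geq\frac{1}{\sin\varphi\cos\varphi}-2\omega\sin\varphi>0 .
\]
The last step uses $\omega<1.2$ and $\sin^2\varphi\cos\varphi\leq2/(3\sqrt3)<0.4$.

For $y\geq Y_*$ we have $2-y<r+\frac14(r-y)$, so $P''\geq-\frac14$ there. If $z>0$ and $\Gamma<r$, then $\Gamma'<2.48$, and so $\Theta''\geq\frac85r-\frac14(2.48)^2>0$. Where $\Gamma\geq r$, the function $\Theta'=r\Gamma'$ is increasing. Hence $\Theta$ is convex. Since $P$ is concave, $\psi$ is convex too.

\medskip\noindent{\bf Proof of (a).} We have $\lambda(s)\geq\lambda(h)>0.4547-\frac23(0.535)>0$. The function $s+r\lambda(s)$ is increasing, and $\lambda(r)>1$, so it is at least $2r>2$.

\medskip\noindent{\bf Proof of (b).} On the involute, the first inequality is the identity \eqref{eq:involute}. The second is equivalent to
\[
7\cos\varphi+4\omega\sin\varphi\leq5(X_*+r)-\tfrac{15}{2},
\]
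and the right side exceeds $7.27$. By Taylor's inequalities, \eqref{eq:num2} and $\varphi^2<1.5$, the left side is at most
\[
7.032+\tfrac12\varphi^2-\tfrac38\varphi^4+\tfrac1{30}\varphi^6\leq7.032+\tfrac12\varphi^2-0.325\,\varphi^4<7.23 .
\]
It remains to treat $0\leq z<0.05$. There $\cos\varphi\leq5/13<0.42<\lambda(s)$. The function $s+r+\Gamma\Gamma'-2\sqrt{1+\Gamma'^2}$ vanishes at $z=0$, and its derivative is at least $1+\Gamma'^2-2\Gamma''>0$. So it is nonnegative, which is the first inequality.

\medskip\noindent{\bf Proof of (c).} Here $0.04<z<0.54$ and $r\Gamma'(s)=\frac52+\frac53z$, which gives the identity. Expanding and using \eqref{eq:num2},
\[
\lambda(s)\Gamma'(s)-\lambda(\Gamma(s))=\tfrac75\lambda_*-\tfrac23(X_*-Y_*)+\tfrac85\lambda_*z-\tfrac8{15}z^2\geq-0.016+z(0.72-0.54z).
\]
The right side is at least $-0.016+0.04\cdot0.42>0$.
\end{proof}

\begin{lemma}\label{lem:basic}
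Let $n\geq1$ and $q\in(0,1]$.
\begin{enumerate}
\item[(a)] The minimizer $\bxi=\bxi(\bx)$ in \eqref{def:chain} is unique. The function $H$ is convex, its gradient $\nabla H(\bx)=(q^k\xi_k)_{k=1}^n$ is $2$-Lipschitz, and $f_{n,q}$ is $1$-smooth.
\item[(b)] If $1\leq k\leq n$ and $x_l\leq0$ for all $l\geq k$, then $\xi_k\leq r$ and $\xi_l=0$ for all $l>k$.
\item[(c)] $f_{n,q}(\bzero)\leq\frac{h^2}4\sum_{k=0}^nq^{2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:profile}, $V+\frac12\|\bc\|^2$ is a $\frac12$-strongly convex function of $\bc$ on a box, and $H$ is its conjugate. So the maximizer $\bc$ is unique and equals $\nabla H(\bx)$. For two points $\bx,\bx'$ with maximizers $\bc,\bc'$, we have $\langle\bc-\bc',\bx-\bx'\rangle\geq\frac12\|\bc-\bc'\|^2$. This implies both $\|\bc-\bc'\|\leq2\|\bx-\bx'\|$ and $\|(\bx-\bc)-(\bx'-\bc')\|\leq\|\bx-\bx'\|$.

(b) Up to a constant, the objective in \eqref{def:chain} is $\sum_lq^{2l}T_l$, where
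\[
T_l=\tfrac14\xi_l^2-q^{-l}x_l\xi_l+\psi(\xi_{l-1},\xi_l).
\]
Replace $\xi_k$ by $\min\{\xi_k,r\}$, and $\xi_l$ by $0$ for $l>k$. The terms with $l<k$ do not change. The terms with $l>k$ were nonnegative and become zero. If $\xi_k>r$, then $\psi(\xi_{k-1},\xi_k)$ grows by at most $\frac r2(\xi_k-r)\leq\frac14(\xi_k^2-r^2)$, so $T_k$ does not increase. By uniqueness, the replacement leaves the minimizer unchanged.

(c) Take $\bxi=(r,0,\ldots,0)$ in \eqref{def:chain}. The objective equals
\[
\frac{h^2}4\sum_{k=1}^nq^{2k}+q^2\Bigl(\frac{r^2}4+\frac r2(h-r)\Bigr),
\]
and the last bracket is $\frac14\bigl(h^2-(h-r)^2\bigr)\leq\frac14h^2$.
\end{proof}

Now fix $\bx$ and let $\bxi=\bxi(\bx)$. Put $F_k:=\xi_k-q^{-k}x_k$ for $k\leq n$, and $F_{n+1}:=0$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:gradF}
\|\nabla f_{n,q}(\bx)\|^2=\sum_{k=1}^nq^{2k}F_k^2,\qquad f_{n,q}(\bx)=V(\bxi)+\tfrac12\|\nabla f_{n,q}(\bx)\|^2 .
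\end{equation}
Every subgradient of $\psi$ at $(\xi_{k-1},\xi_k)$ has the form $\frac12\beta_k(v,-P'(\xi_k))$, where $0\leq v\leq\Theta'(\xi_{k-1})$, $\beta_k\in[0,1]$, and
\begin{equation}\label{eq:beta}
\beta_k=1\ \text{ if }\xi_k<\Gamma(\xi_{k-1}),\qquad\beta_k=0\ \text{ if }\xi_k>\Gamma(\xi_{k-1}).
\end{equation}
The optimality conditions for \eqref{def:chain} therefore provide such numbers $\beta_1,\ldots,\beta_n$ for which, with $\beta_{n+1}:=0$,
\begin{equation}\label{eq:KKT}
2F_k\geq\xi_k+\beta_kP'(\xi_k)-\beta_{k+1}\Theta'(\xi_k)\qquad\text{whenever }\xi_k<h .
\end{equation}
Here we dropped a factor $q^2\leq1$ in the last term, and used that the constraint $\xi_k\geq0$ can only increase $F_k$. Since $y+P'(y)\geq2$, and $\Theta'=0$ below $r$, it follows that
\begin{equation}\label{eq:low}
\xi_k<r\ \text{ and }\ \beta_k=1\quad\Longrightarrow\quad F_k\geq1 .
\end{equation}

\begin{lemma}\label{lem:force}
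If $\bxi\neq(h,\ldots,h)$, then there is an index $j\in\{1,\ldots,n\}$ such that
\[
\sum_{k=1}^{j+1}F_k^2\geq1\qquad\text{and}\qquad h-\xi_k\leq h\bigl(\tfrac5{12}\bigr)^{j-k}\quad\text{for }1\leq k\leq j .
\]
In particular, $\|\nabla f_{n,q}(\bx)\|^2\geq q^{2(j+1)}$.
\end{lemma}

\begin{proof}
{\bf Choice of $j$.} Let $i$ be the first index with $\xi_i<h$. Since $\Gamma(h)=h$, we have $\beta_i=1$. Let $j\geq i$ be the first index such that
\[
j=n,\qquad\text{or}\qquad\Gamma(\xi_j)<r,\qquad\text{or}\qquad\xi_{j+1}>\Gamma(\xi_j).
\]
For $i\leq k<j$ we have $\xi_k>X_*$, and hence
\[
h-\xi_{k+1}\geq\Gamma(h)-\Gamma(\xi_k)\geq\tfrac{12}5(h-\xi_k).
\]
This proves the geometric bound. It also shows that $\xi_k<h$ for $i\leq k\leq j$, so \eqref{eq:KKT} applies at these indices.

\medskip\noindent{\bf Backward induction.} Put $S_k:=\sum_{l=k}^{j+1}F_l^2$ and $\delta_k:=1-\beta_k$. We show, for $k=j,j-1,\ldots,i$, that
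\begin{equation}\label{eq:induct}
\xi_k\geq r\quad\Longrightarrow\quad S_k\geq1-r\lambda(\xi_k)\delta_k .
\end{equation}
Together with \eqref{eq:low}, this gives $S_k\geq1$ whenever $\beta_k=1$. Taking $k=i$ then finishes the proof.

Let $s=\xi_k\geq r$. Since $P'(s)=r$, inequality \eqref{eq:KKT} reads
\begin{equation}\label{eq:Fk}
2F_k\geq s+r-r\delta_k-\beta_{k+1}\Theta'(s).
\end{equation}

\noindent\emph{Case 1: $\beta_{k+1}=0$.} Then
\[
S_k\geq2F_k-1\geq s+r-1-r\delta_k\geq1-r\lambda(s)\delta_k .
\]
The last inequality is affine in $\delta_k$. It holds at $\delta_k=0$ because $s+r>2$, and at $\delta_k=1$ by Lemma~\ref{lem:profile}(a).

\smallskip
In the other two cases $\beta_{k+1}>0$. Thus $k<n$, and $y:=\xi_{k+1}\leq\Gamma(s)$ by \eqref{eq:beta}.

\smallskip
\noindent\emph{Case 2: $\Gamma(s)<r$.} If $y<\Gamma(s)$, then $\beta_{k+1}=1$, and $F_{k+1}\geq1$ by \eqref{eq:low}. If $y=\Gamma(s)$, put $\varphi=\arctan\Gamma'(s)$. Then $\Theta'(s)=P'(y)\tan\varphi$, and \eqref{eq:KKT} gives $2F_{k+1}\geq y+\beta_{k+1}P'(y)$. The terms with $\beta_{k+1}$ cancel in the combination
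\[
S_k\geq2F_k\cos\varphi+2F_{k+1}\sin\varphi-1\geq(s+r-r\delta_k)\cos\varphi+y\sin\varphi-1 .
\]
By Lemma~\ref{lem:profile}(b), the right side is at least $1-r\lambda(s)\delta_k$.

\smallskip
\noindent\emph{Case 3: $\Gamma(s)\geq r$.} None of the stopping conditions holds at $k$, so $k<j$. If $y<\Gamma(s)$, then $\beta_{k+1}=1$, and $S_k\geq S_{k+1}\geq1$ by induction. If $y=\Gamma(s)$, then \eqref{eq:Fk} and Lemma~\ref{lem:profile}(c) give $2F_k\geq\lambda(s)-r\delta_k+r\Gamma'(s)\delta_{k+1}$. Hence, by Lemma~\ref{lem:profile}(c) again,
\[
F_k^2\geq2\lambda(s)F_k-\lambda(s)^2\geq-r\lambda(s)\delta_k+r\lambda(y)\delta_{k+1}.
\]
Adding the induction hypothesis $S_{k+1}\geq1-r\lambda(y)\delta_{k+1}$ proves \eqref{eq:induct}.
\end{proof}

\section{Lemma for Theorem~\ref{thm:PL}}

\begin{lemma}\label{lem:PL}
If $0.9\leq q^2<1$, then for all $n\geq1$ and $\bx\in\RR^n$,
\[
f_{n,q}(\bx)\leq\frac12\Bigl(\frac{3}{1-q^2}+32\Bigr)\|\nabla f_{n,q}(\bx)\|^2 .
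\]
\end{lemma}

\begin{proof}
Put $\gamma:=\|\nabla f_{n,q}(\bx)\|^2$. By \eqref{eq:gradF} it suffices to bound $V(\bxi)$, which is zero if $\bxi=(h,\ldots,h)$. Otherwise take $j$ from Lemma~\ref{lem:force}, so that $q^{2(j+1)}\leq\gamma$.

\medskip\noindent{\bf Indices $k\leq j$.} Since $\Theta\leq P(h)$ and $P'\leq2$ on $[0,h]$,
\begin{equation}\label{eq:psibound}
\psi(s,y)\leq h-y,\qquad s,y\in[0,h].
\end{equation}
So the $k$th bracket in $V$ is at most $(1+h/2)(h-\xi_k)\leq5.5\,(5/12)^{j-k}$. Using $q^2\geq0.9$, these indices contribute at most
\[
\frac{5.5\,q^{2j}}{1-5/(12q^2)}\leq11.4\,q^{2(j+1)}\leq11.4\,\gamma .
\]

\noindent{\bf Indices $k>j$.} We claim that $\psi(\xi_{k-1},\xi_k)\leq\frac14\xi_{k-1}^2+hF_k^2$. By convexity, $\Gamma(s)\leq s$ on $[0,h]$. So if $\xi_k\geq r$, the left side is at most $\frac r2(\xi_{k-1}-r)_+\leq\frac18\xi_{k-1}^2$. If $\xi_k<r$ and the left side is positive, then $F_k\geq1$ by \eqref{eq:beta} and \eqref{eq:low}, and the claim follows from \eqref{eq:psibound}.

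Since the weights $q^{2k}$ decrease, these indices contribute at most
\[
\sum_{k=j+1}^nq^{2k}\Bigl[\frac{h^2}4+\frac{\xi_{k-1}^2-\xi_k^2}{4}+hF_k^2\Bigr]\leq\frac{h^2}{4}\Bigl(\frac{1}{1-q^2}+1\Bigr)q^{2(j+1)}+h\gamma .
\]
Adding both contributions and the term $\gamma/2$ from \eqref{eq:gradF}, and using \eqref{eq:h}, we obtain
\[
f_{n,q}(\bx)\leq\Bigl(\frac{3}{2(1-q^2)}+11.4+1.5+2.45+0.5\Bigr)\gamma\leq\Bigl(\frac{3}{2(1-q^2)}+16\Bigr)\gamma.\qedhere
\]
\end{proof}

\end{document}
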